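\documentclass[journal]{IEEEtran}

\usepackage{amssymb, amsmath, amsthm, cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{remark}{Remark}
\newtheorem{defi}{Definition}
\newtheorem*{exam}{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GI}{\mathsf{GI}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\lest}{\le_{\mathsf{st}}}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\newcommand{\Csum}{C_{\mathsf{sum}}}

\title{On the Best and Worst Servers in Queue-Length Sensitive Systems with Preemptive Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a queue-length sensitive system, each packet passes through a noisy channel selected by the queue-length that it finds on arrival. Under Poisson arrivals and first-come first-served service, deterministic service times maximize capacity. We ask which service distributions are best and worst when the server knows job sizes and may preempt at no cost. We assume that the channels share an optimal input, that their capacities do not increase with the queue-length, and that receivers know the queue-lengths.

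For Poisson arrivals at load $\rho<1$, deterministic service becomes the worst. We prove that the $\M/\GI/1$ queue-length under shortest remaining processing time scheduling decreases stochastically as the size-biased service distribution increases in the star order. It therefore lies stochastically between a Poisson variable of mean $\ln\frac{1}{1-\rho}$ and the $\M/\D/1$ queue-length, and both bounds are sharp. The resulting extreme capacities persist in the limit of many sparse users. Finally, one family of service distributions brings every user's capacity per symbol to the upper extreme, for any fixed number of users with stationary ergodic dispatch and no simultaneous arrivals. Against an optimized server, Poisson dispatch is thus the worst.
\end{abstract}

\section{Introduction}
Congestion can damage information as well as delay it. A multiplexer with a long backlog stores coarser versions of its packets, and an overloaded worker makes more mistakes. Chatterjee, Seo, and Varshney modeled this by a channel whose noise depends on a queue-length, and found its Shannon capacity \cite{ChatterjeeSV2017}. Seo, Chatterjee, and Varshney extended the model to continuous time and multiple users \cite{SeoCV2019}.

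The latter work also asks how the server should behave. Take Poisson arrivals, a fixed mean service time, and a channel whose quality steps down when an arrival finds two or more jobs. Then deterministic service is best. The worst is approached by \emph{cramming} service, in which almost all jobs are very short and a few are very long \cite[Cor.~6]{SeoCV2019}. These conclusions carry over to many sparse users. They are derived for first-come first-served (FCFS) service, and other policies are mentioned there as a possible subject of study.

Here we let the server choose its policy, with known job sizes and free preemption, and ask again for the best and worst service distributions. We assume that the channels share an optimal input and that their capacities $c_q$ do not increase with the queue-length $q$, which the receivers know. The best policy is then shortest remaining processing time (SRPT), since it minimizes the queue-length on every sample path \cite{Schrage1968,Smith1978}. The effect of the service distribution is less clear. Variable sizes create more backlog, but they also let the server concentrate the backlog in fewer jobs. Moreover, $c_q$ may be a step function, so a comparison of mean queue-lengths does not settle the question.

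Our main result, Thm.~\ref{thm:order}, says that for Poisson arrivals at any load $\rho<1$, spreading out the size-biased service distribution on a logarithmic scale makes the SRPT queue-length smaller in the usual stochastic order. Consequently, for every service distribution,
\begin{align}
\mathsf{Poisson}\Big(\ln\frac{1}{1-\rho}\Big) \lest Q^{\mathsf{SRPT}} \lest Q^{\M/\D/1}. \label{eq:intro}
\end{align}
Deterministic service attains the right side, so the worst server with scheduling has exactly the capacity of the best FCFS server. Pareto service with index decreasing to one approaches the left side. The gain can be large. If arrivals that find more than $b$ jobs are erased and the load is optimized, every FCFS server loses a fraction at least $1/(5b+1)$ of its service rate, while the least possible loss with scheduling is $e^{-b/e+O(\ln b)}$.

We then turn to multiple access. For many sparse users, the Poisson approximation of capacity holds uniformly over service distributions, so the two extremes persist. For a fixed number of users, a suitable server makes sparsity unnecessary. One family of service distributions drives every user's queue-length to the left side of \eqref{eq:intro}, for any stationary ergodic dispatch without simultaneous arrivals.

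SRPT has a long literature. Schrage and Miller found the $\M/\GI/1$ sojourn time \cite{SchrageM1966}, and Schassberger found the stationary state, including the generating function of the queue-length \cite{Schassberger1990}. Our Prop.~\ref{prop:cp} should be regarded as a form of his result. We prove it because we need a particular parametrization. A similar compound Poisson structure is known for the foreground-background (FB) policy \cite[Sec.~5.2]{Nuyens2004}, and the left side of \eqref{eq:intro} is immediate from such a structure. Wierman, Harchol-Balter, and Osogami gave bounds on the \emph{mean} SRPT sojourn time that do not depend on the service distribution \cite{WiermanHO2005}, and we claim no novelty for comparisons of means. Heavy-traffic limits show how the service tail affects the scale of the queue as $\rho\to1$ \cite{GromollKP2011,BanerjeeBP2020}. To our knowledge, the stochastic comparison at a fixed load, including the right side of \eqref{eq:intro}, is new, as are the multiple-access results.

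Sec.~\ref{sec:model} gives the model and the order on service distributions. Sec.~\ref{sec:single} treats Poisson arrivals, Sec.~\ref{sec:multi} treats multiple users, and Sec.~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Preliminaries and System Model} \label{sec:model}
We write $X\lest X'$ if $\Prob[X>x]\le\Prob[X'>x]$ for all $x$, and use the same symbol for distributions. Total variation distance is denoted by $\dtv$.

\subsection{System Model}
Each of $K$ users dispatches coded symbols, also called jobs, at the points of its own point process of positive rate. These processes are jointly stationary and ergodic, and need not be independent or renewal. Their superposition $\Phi$ is simple and has rate $\lambda$. Job sizes are i.i.d., independent of the arrivals, with distribution $P^S$ on $(0,\infty)$ and mean $1/\mu$. Throughout, $\rho:=\lambda/\mu<1$.

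A \emph{policy} divides a unit-rate server among the jobs present. It may preempt and resume jobs at no cost and may use all arrival times and sizes, but it does not look at symbol values. A job leaves only when its service is complete.

A symbol that finds $q$ jobs in the system on arrival passes through a channel $W_q$. A job that finishes at that very instant is not counted. As in \cite{SeoCV2019}, the alphabets are finite, there are finitely many distinct channels, and noise is conditionally independent across symbols. Each decoder knows the original order of its symbols and the queue-lengths that they found. Encoders have no feedback, and timing carries no information.

We assume that one input distribution $P_X^*$ achieves the capacity $c_q$ of every $W_q$, and that
\begin{align*}
c_0\ge c_1\ge c_2\ge\cdots.
\end{align*}
This includes the step profiles of \cite[Sec.~III-B]{SeoCV2019}. For any queue-length $Q$,
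\begin{align}
\E[c_Q]=c_0-\sum_{n\ge0}(c_n-c_{n+1})\Prob[Q>n], \label{eq:abel}
\end{align}
so a stochastically smaller $Q$ gives a larger $\E[c_Q]$.

\subsection{Coding Theorem and the Optimal Policy}
SRPT always serves a job with the least remaining work. Schrage's theorem states that for any finite list of arrival times and sizes, SRPT has at every time no more jobs in the system than any other schedule \cite{Schrage1968,Smith1978}.

\begin{prop} \label{prop:coding}
SRPT maximizes the capacity of every user. Under SRPT, the capacity of user $k$ is $\E[c_Q]$ bits per symbol, where $Q$ is the stationary queue-length seen by a typical arrival of that user.
\end{prop}
\begin{IEEEproof}
Fix a policy, and let $Q_1,Q_2,\ldots$ be the queue-lengths found by the user's symbols. They are independent of the inputs. Given $(X^n,Q^n)$, the variables $\log_2\frac{W_{Q_i}(Y_i|X_i)}{(P_X^*W_{Q_i})(Y_i)}$ are independent with bounded variances. Their means are at most $c_{Q_i}$, with equality when $P_X^*(X_i)>0$. By the general capacity formula \cite{VerduH1994}, the capacity is therefore the lim-inf in probability of $\frac1n\sum_{i\le n}c_{Q_i}$. SRPT maximizes each term by Schrage's theorem, and the ergodic theorem gives the limit.
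\end{IEEEproof}

The sum capacity per symbol, $\Csum(\Phi,P^S)$, is the same expectation for a typical arrival of $\Phi$. Multiplying by $\lambda$ converts it to bits per unit time. From now on the policy is SRPT unless stated otherwise.

It is useful to describe $Q$ without running the queue. Look back from an arrival at time $0$. The earlier jobs have \emph{ages} $0<t_1<t_2<\cdots$ and sizes $S_1,S_2,\ldots$. Call a set $I$ of these jobs \emph{feasible} if
\begin{align*}
\sum_{i\in I:\,t_i\le t}S_i\le t\quad\text{for all }t\ge0.
\end{align*}
The next lemma is the classical problem of minimizing the number of late jobs \cite{Moore1968,Lawler1976}, with time reversed.

\begin{lem} \label{lem:delete}
Almost surely, $Q$ is the least number of jobs whose deletion leaves a feasible set. This minimum is attained by the greedy rule that scans jobs in nondecreasing order of size and keeps a job if it is feasible together with those already kept.
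\end{lem}
\begin{IEEEproof}
See App.~\ref{app:delete}.
\end{IEEEproof}

In particular, $Q$ cannot decrease when jobs are added or ages are reduced.

\subsection{Spread of a Service Distribution}
Let $\sigma:(0,1)\to(0,\infty)$ be the left-continuous quantile function of the size-biased distribution $\mu xP^S(dx)$. Thus $\sigma(p)$ is the job size reached after a fraction $p$ of the load, when jobs are sorted by size.

\begin{defi}
$P_2^S$ is \emph{more spread} than $P_1^S$ if $\sigma_2/\sigma_1$ is nondecreasing.
\end{defi}

This is the star order \cite{ShakedS2007} applied to the size-biased distributions. Every distribution is more spread than a deterministic one. Lognormal distributions become more spread as the variance of the logarithm grows. A Pareto distribution of index $\beta>1$ has $\Prob[S>x]=(x_0/x)^\beta$ for $x\ge x_0$, and
\begin{align}
\sigma(p)=x_0(1-p)^{-1/(\beta-1)}, \label{eq:paretoq}
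\end{align}
so it becomes more spread as $\beta$ decreases.

\section{Single-user Queue-channel: $\M/\GI/1$ Queues} \label{sec:single}
In this section $\Phi$ is Poisson, and we write $C(P^S)$ for the capacity in bits per symbol.

\subsection{Queue-length Distribution}
For $u\in(0,1)$ and a distribution $\alpha$ on $(0,1]$, let
\begin{align}
\psi(\phi):=\phi-u\int\frac{1-e^{-\phi r}}{r}\,\alpha(dr),\quad\phi\ge0, \label{eq:psi}
\end{align}
and let $\theta$ be its inverse. The function $\psi$ is the Laplace exponent of a L\'evy process with no upward jumps and mean $\psi'(0)=1-u>0$. For such a process, the first passage time to a level $x>0$ has Laplace transform $e^{-x\theta(\cdot)}$, and these times form a subordinator \cite[Thm.~VII.1]{Bertoin1996}. Hence $\theta'$ is completely monotone, and for $a>0$ we can define a mixed Poisson variable $J=J(u,\alpha,a)$ by
\begin{align}
\E[z^J]=(1-u)\,\theta'\big(a(1-z)\big). \label{eq:J}
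\end{align}
Differentiating gives $\E[J]=au\bar r/(1-u)^2$, where $\bar r\le1$ is the mean of $\alpha$.

Now put $s(u):=\sigma(u/\rho)$ for $u\in(0,\rho)$. Let $\alpha_u$ be the distribution of $s(V)/s(u)$ with $V$ uniform on $(0,u)$, let $\bar r_u$ be its mean, and let
\begin{align}
a_u:=\int_u^\rho\frac{s(u)}{s(v)}\,dv\le\rho-u. \label{eq:a}
\end{align}

\begin{prop}[cf.\ \cite{Schassberger1990}] \label{prop:cp}
Let $\Pi$ be a Poisson process on $(0,\rho)$ with intensity $du/(1-u)$. Given $\Pi$, let $J_u$, $u\in\Pi$, be independent with the distributions of $J(u,\alpha_u,a_u)$. Then $Q$ has the distribution of
\begin{align*}
\sum_{u\in\Pi}(1+J_u).
\end{align*}
\end{prop}
\begin{IEEEproof}
See App.~\ref{app:cp}.
\end{IEEEproof}

The number of points of $\Pi$, denoted $N_\rho$, is Poisson with mean $L(\rho):=\ln\frac1{1-\rho}$. In particular,
\begin{align}
\E[Q]=L(\rho)+\int_0^\rho\frac{u\,a_u\bar r_u}{(1-u)^3}\,du. \label{eq:mean}
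\end{align}

\subsection{Optimization of Capacity}
The process $\Pi$ does not depend on $P^S$, so it remains to compare the variables $J_u$. The following lemma is the main technical step. Its condition $a'\le1-u$ is supplied by \eqref{eq:a} and the stability of the queue.

\begin{lem} \label{lem:key}
Let $0<u<1$, $0<a\le a'\le1-u$, and let $\alpha\lest\alpha'$ be distributions on $(0,1]$. Then for every $n\ge0$,
\begin{align*}
0<\Prob[J(u,\alpha,a)>n]\le\Prob[J(u,\alpha',a')>n],
\end{align*}
and the last inequality is strict if $a<a'$.
\end{lem}
\begin{IEEEproof}
See App.~\ref{app:key}.
\end{IEEEproof}

\begin{thm} \label{thm:order}
Consider two $\M/\GI/1$ SRPT queues with the same $\lambda$ and $\mu$, and suppose $P_2^S$ is more spread than $P_1^S$. Then
\begin{align*}
Q^{(2)}\lest Q^{(1)}\quad\text{and}\quad C(P_2^S)\ge C(P_1^S).
\end{align*}
If $P_1^S\ne P_2^S$, then $\Prob[Q^{(2)}>n]<\Prob[Q^{(1)}>n]$ for all $n\ge1$.
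\end{thm}
\begin{IEEEproof}
For $v<v'$ the hypothesis gives
\begin{align*}
\frac{s_2(v)}{s_2(v')}\le\frac{s_1(v)}{s_1(v')}.
\end{align*}
Taking $v'=u$ shows $\alpha_u^{(2)}\lest\alpha_u^{(1)}$. Taking $v=u$ shows $a_u^{(2)}\le a_u^{(1)}$, and $a_u^{(1)}<1-u$ by \eqref{eq:a}. Lem.~\ref{lem:key} then gives $J_u^{(2)}\lest J_u^{(1)}$ for every $u$. In Prop.~\ref{prop:cp}, use the same $\Pi$ for both queues and couple each pair $J_u^{(1)},J_u^{(2)}$ by quantiles. Then $Q^{(2)}\le Q^{(1)}$, and \eqref{eq:abel} orders the capacities.

Suppose the distributions differ. Since $\int_0^1dp/\sigma_i(p)=\mu$ for both, the ratio $s_2/s_1$ is not constant. It is nondecreasing, so $a_u^{(2)}<a_u^{(1)}$ on some interval $(0,u_0)$. With positive probability $\Pi$ consists of a single point in this interval. The strict part of Lem.~\ref{lem:key} then gives $\Prob[Q^{(2)}\le n<Q^{(1)}]>0$ for all $n\ge1$.
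\end{IEEEproof}

Let $Q^{\D}$ be the $\M/\D/1$ queue-length at load $\rho$, which is the same under SRPT and FCFS. Define
\begin{align*}
C^{\D}(\rho):=\E[c_{Q^{\D}}],\qquad
C^*(\rho):=(1-\rho)\sum_{q=0}^\infty\frac{L(\rho)^q}{q!}\,c_q.
\end{align*}

\begin{thm} \label{thm:extremes}
For every $\M/\GI/1$ SRPT queue at load $\rho$,
\begin{align*}
N_\rho\lest Q\lest Q^{\D}.
\end{align*}
Over service distributions of mean $1/\mu$,
\begin{align*}
\min_{P^S}C(P^S)=C^{\D}(\rho),\qquad\sup_{P^S}C(P^S)=C^*(\rho).
\end{align*}
The supremum is approached by Pareto service as $\beta\downarrow1$, for which
\begin{align}
\dtv(Q,N_\rho)\le\frac{\beta-1}{1-\rho}. \label{eq:pareto}
\end{align}
Unless $c_1=c_2=\cdots$, deterministic service is the only minimizer and the supremum is not attained.
\end{thm}
\begin{IEEEproof}
The upper bound on $Q$ and the statements about the minimum follow from Thm.~\ref{thm:order} with $P_1^S$ deterministic. Prop.~\ref{prop:cp} gives $Q=N_\rho+\sum_{u\in\Pi}J_u\ge N_\rho$. Each $J_u$ is unbounded by Lem.~\ref{lem:key}, so $\Prob[Q>n]>\Prob[N_\rho>n]$ for $n\ge1$. By \eqref{eq:abel}, $C(P^S)\le C^*(\rho)$, strictly unless $c_1=c_2=\cdots$.

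For Pareto service, \eqref{eq:paretoq} gives $a_u=\frac{\beta-1}{\beta}(\rho-u)$. By \eqref{eq:mean},
\begin{align*}
\Prob[Q\ne N_\rho]\le\E[Q]-L(\rho)\le(\beta-1)\int_0^\rho\frac{du}{(1-u)^2},
\end{align*}
which proves \eqref{eq:pareto}.
\end{IEEEproof}

For comparison, the Pollaczek--Khinchine formula for FCFS reads
\begin{align}
\E\big[z^{(Q-1)^+}\big]=\frac{1-\rho}{1-\rho\,\E[e^{-\lambda(1-z)S_e}]}, \label{eq:pk}
\end{align}
where $S_e$ has density $\mu\Prob[S>x]$. This density is at most $\mu$, so $S_e$ is stochastically smallest for deterministic service. Also $\Prob[Q=0]=1-\rho$ always. This recovers the familiar fact that every FCFS queue-length dominates $Q^{\D}$. Thus $C^{\D}(\rho)$ is both the largest capacity under FCFS and the smallest under optimal scheduling.

\begin{remark}
The cramming service of \cite{SeoCV2019} has size $\delta$ with probability $1-\epsilon$ and one large size otherwise. Its long jobs alone form an $\M/\D/1$ queue of load at least $\rho-\lambda\delta$. By Lem.~\ref{lem:delete} and Thm.~\ref{thm:extremes}, its SRPT capacity tends to $C^{\D}(\rho)$ as $\epsilon,\delta\to0$. So the best and worst FCFS servers become tied for worst. It also follows that Thm.~\ref{thm:order} fails for the convex order. A nonconstant distribution with compact support in $(0,\infty)$ lies between these two in that order when $\epsilon,\delta$ are small, yet it then beats both unless $c_1=c_2=\cdots$.
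\end{remark}

The supremum can be approached without knowing job sizes. The FB policy shares the server equally among the jobs that have received the least service.

\begin{cor} \label{cor:blind}
For Poisson arrivals, Pareto service, and the FB policy, the capacity tends to $C^*(\rho)$ as $\beta\downarrow1$.
\end{cor}
\begin{IEEEproof}
The proof of Prop.~\ref{prop:coding} shows that the capacity is $\E[c_{Q^{\mathsf{FB}}}]$. Schrage's theorem and Thm.~\ref{thm:extremes} give $N_\rho\lest Q^{\mathsf{FB}}$. By \eqref{eq:abel}, it suffices to show $\E[Q^{\mathsf{FB}}]\to L(\rho)$. With $\rho_x:=\lambda\E[S\wedge x]$, the mean is \cite[Cor.~4.1]{Nuyens2004}
\begin{align*}
\lambda\int\left(\frac{\lambda\E[(S\wedge x)^2]}{2(1-\rho_x)^2}+\frac{x}{1-\rho_x}\right)P^S(dx).
\end{align*}
The minimum of two independent sizes is Pareto of index $2\beta$, with second moment $(\beta-1)/(\beta\mu^2)$. Hence the first term contributes at most $(\beta-1)/(2(1-\rho)^2)$. Next, $1-\rho_{s(u)}=1-u-a_u\ge(1-u)/\beta$. The second term therefore contributes $\int_0^\rho du/(1-\rho_{s(u)})\le\beta L(\rho)$.
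\end{IEEEproof}

\begin{exam}
Let $\mu=1$ and $b\ge1$. Suppose a binary symbol is delivered intact if it finds at most $b$ jobs and is erased otherwise. The capacity per unit time is $\rho\Prob[Q\le b]$. Define the loss $\ell$ as one minus its supremum over the Poisson rate and the service distribution. With $n=b+1$,
\begin{align*}
\ell^{\mathsf{FCFS}}\ge\frac1{5b+1},\qquad
\frac{e^{-n/e}}{e\sqrt n}\le\ell^{\mathsf{SRPT}}\le2e^{-n/e}.
\end{align*}

For FCFS we may take deterministic service and $\rho\ge1/2$. By \eqref{eq:pk},
\begin{align*}
\Prob[Q\le b]=(1-\rho)\sum_{k\ge0}\rho^k\,\Prob[A_1+\cdots+A_k<b],
\end{align*}
where the $A_i$ are i.i.d.\ nonnegative integers with $\Prob[A_i\ge1]=1-(1-e^{-\rho})/\rho>1/5$. The sum is at most $5b$, so the capacity is at most $\min\{\rho,5b(1-\rho)\}\le5b/(5b+1)$.

For SRPT, Thm.~\ref{thm:extremes} gives $\ell=\inf_\rho(1-\rho\Prob[N_\rho<n])$. At $L(\rho)=n/e$, the Chernoff bound gives $\Prob[N_\rho\ge n]\le e^{-n/e}=1-\rho$, which proves the upper bound. At smaller loads the loss is at least $1-\rho\ge e^{-n/e}$. At all other loads it is at least $\Prob[N_\rho\ge n]\ge e^{-n/e}(n/e)^n/n!$, and $n!\le e\sqrt n(n/e)^n$.
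\end{exam}

\section{Multiuser Input} \label{sec:multi}
Both results of this section use the monotonicity in Lem.~\ref{lem:delete}. If all ages are within a factor close to one of those in a Poisson process, then $Q$ lies between two $\M/\GI/1$ queue-lengths with nearby loads.

\subsection{Capacity Approximation for Sparse Users}
Let $\Phi_K$ be the superposition of $K$ users, with rate $\lambda_K$. The hypotheses below hold for the independent sparse users of \cite[Sec.~IV-C]{SeoCV2019}, by the superposition theorem \cite{Grigelionis1963}. Since we optimize over the server, we need an approximation that is uniform in $P^S$.

\begin{thm} \label{thm:sparse}
Suppose $\Phi_K$ converges in distribution to a Poisson process of rate $\lambda\in(0,\mu)$, and $\lambda_K\to\lambda$. Then, over service distributions of mean $1/\mu$,
\begin{align*}
\sup_{P^S}\big|\Csum(\Phi_K,P^S)-C(P^S)\big|\to0.
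\end{align*}
In particular, the infimum and supremum of $\Csum(\Phi_K,\cdot)$ tend to $C^{\D}(\rho)$ and $C^*(\rho)$, respectively.
\end{thm}
\begin{IEEEproof}
Let $(t_i^K)$ be the ages seen by a typical arrival of $\Phi_K$, and let $(t_i)$ be the Poisson ages. The counts of $\Phi_K$ on a bounded interval converge in distribution and in mean, so they are uniformly integrable. We may therefore pass to the limit in the Campbell formula that defines the Palm distribution. This shows that $(t_1^K,\ldots,t_n^K)$ converges in distribution to $(t_1,\ldots,t_n)$ for every $n$.

Fix a small $\delta>0$ and an integer $m>4/\delta^4$. The increments of $(t_i^K)$ are stationary with mean $1/\lambda_K$. Thus $t_m^K$ also converges in mean, and
\begin{align*}
\lim_{K\to\infty}\E\big|\lambda t_m^K/m-1\big|=\E\big|\lambda t_m/m-1\big|\le m^{-1/2}.
\end{align*}
Apply the maximal ergodic inequality to the stationary sequence $|\lambda(t_{jm}^K-t_{(j-1)m}^K)/m-1|$, $j\ge1$, with $t_0^K=0$. For large $K$ it gives
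\begin{align*}
\Prob\Big[\sup_{j\ge1}\Big|\frac{\lambda t_{jm}^K}{jm}-1\Big|>\frac\delta2\Big]\le\delta.
\end{align*}
Ages increase with $i$. So there is $n=n(m,\delta)$ such that, outside this event, $|\lambda t_i^K/i-1|\le\delta$ for all $i\ge n$. The same holds for $(t_i)$.

Couple the first $n$ ages by Skorokhod's representation, and extend the coupling to the full sequences. With $\gamma:=(1+\delta)/(1-\delta)$, for large $K$,
\begin{align*}
\Prob\big[t_i/\gamma\le t_i^K\le\gamma t_i\text{ for all }i\big]\ge1-3\delta.
\end{align*}
This coupling does not involve $P^S$. Give the $i$th job the same size in all systems. On the event above, both queue-lengths lie between $Q_{\rho/\gamma}$ and $Q_{\gamma\rho}$, the $\M/\GI/1$ queue-lengths for the ages $(\gamma t_i)$ and $(t_i/\gamma)$. They therefore differ with probability at most $3\delta+\E[Q_{\gamma\rho}]-\E[Q_{\rho/\gamma}]$.

Finally, substituting $u=\rho p$ in \eqref{eq:mean} gives
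\begin{align*}
\E[Q_\rho]=L(\rho)+\int_0^1g(p)\frac{\rho^3}{(1-\rho p)^3}\,dp,
\end{align*}
where $0\le g\le1$ and $g$ does not depend on $\rho$. So the difference of means is $O(\delta)$ uniformly in $P^S$. Let $\delta\to0$.
\end{IEEEproof}

\subsection{One Family of Servers for Every Dispatch}
Sparsity makes the arrivals nearly Poisson. A server can obtain the same effect by placing nearly all of its load on a rare random subset of the jobs, since heavy thinning also produces a Poisson process \cite{Renyi1956}.

For $\epsilon\in(0,1)$, define $P_\epsilon^S$ as follows. With probability $1-\epsilon$ a job is \emph{short} and has size $\epsilon/\mu$. Otherwise it is \emph{long}, and its size is Pareto with index $1+\epsilon$ and mean $(1-\epsilon+\epsilon^2)/(\epsilon\mu)$. The overall mean is $1/\mu$. This is the cramming service of \cite{SeoCV2019} with its long jobs spread out.

\begin{thm} \label{thm:universal}
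Fix any $K$ and any jointly stationary and ergodic dispatch processes whose superposition is simple and has rate $\lambda<\mu$. Under SRPT with service distribution $P_\epsilon^S$, as $\epsilon\to0$, the queue-length seen by each user converges in distribution to $N_\rho$, and each user's capacity per symbol tends to $C^*(\rho)$. Consequently, over all such dispatch processes of total rate $\lambda$ and all service distributions of mean $1/\mu$,
\begin{align*}
\min_\Phi\,\sup_{P^S}\,\Csum(\Phi,P^S)=C^*(\rho),
\end{align*}
and Poisson dispatch attains the minimum.
\end{thm}
\begin{IEEEproof}
Let $(t_i)$ be the ages of all earlier jobs, seen by a typical arrival of a given user. Almost surely $t_1>0$ and $t_i/i\to1/\lambda$, so $\inf_it_i/i>0$.

Let $x_1<x_2<\cdots$ be an independent Poisson process of unit rate, $x_0=0$, and $\epsilon':=-\ln(1-\epsilon)$. The variables $\lceil(x_l-x_{l-1})/\epsilon'\rceil$ are i.i.d.\ geometric with parameter $\epsilon$. We may thus take the index of the $j$th long job to be
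\begin{align*}
i_j=\sum_{l\le j}\big\lceil(x_l-x_{l-1})/\epsilon'\big\rceil,
\end{align*}
which satisfies $x_j\le\epsilon'i_j\le x_j+\epsilon'j$. Since $\sup_jj/x_j<\infty$ and $i_1\to\infty$ as $\epsilon\to0$,
\begin{align*}
\sup_j\big|\lambda\epsilon't_{i_j}/x_j-1\big|\to0\quad\text{almost surely.}
\end{align*}

Fix $\delta\in(0,1)$ with $\rho<(1-\delta)^2$. With probability tending to one, this supremum is at most $\delta$ and $\inf_it_i/i\ge\epsilon/(\mu\delta)$. On that event, the short jobs of age at most $t$ have total size at most $\delta t$, for every $t$. Hence a set of long jobs that is feasible after its ages are multiplied by $1-\delta$ is feasible, at the true ages, together with all short jobs.

On the same event, Lem.~\ref{lem:delete} gives $Q_-\le Q\le Q_+$. Here $Q_-$ and $Q_+$ are the least numbers of deletions for the long jobs alone, placed at ages
\begin{align*}
\frac{(1+\delta)x_j}{\lambda\epsilon'}\quad\text{and}\quad\frac{(1-\delta)^2x_j}{\lambda\epsilon'},
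\end{align*}
respectively. These are $\M/\GI/1$ queue-lengths with Pareto service of index $1+\epsilon$. Their loads tend to $\rho/(1+\delta)$ and $\rho/(1-\delta)^2$. By \eqref{eq:pareto}, they converge in distribution to $N_{\rho/(1+\delta)}$ and $N_{\rho/(1-\delta)^2}$. Letting $\delta\to0$ proves the convergence of $Q$, and Prop.~\ref{prop:coding} gives that of the capacities.

Thus $\sup_{P^S}\Csum(\Phi,P^S)\ge C^*(\rho)$ for every $\Phi$. Thm.~\ref{thm:extremes} gives equality for Poisson $\Phi$.
\end{IEEEproof}

The family $P_\epsilon^S$ depends only on $\mu$, but the speed of convergence may depend on the dispatch processes.

\section{Conclusion} \label{sec:conclusion}
We have found the best and worst servers of a queue-length sensitive system with Poisson arrivals and free preemption. Capacity increases with the spread of the service distribution. It ranges from the $\M/\D/1$ value, which is the best available under FCFS, up to the average of $c_q$ over a Poisson distribution of mean $\ln\frac1{1-\rho}$. The same extremes hold in the limit of many sparse users, and the upper one can be approached under any fixed dispatch in our model.

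We have not ranked service distributions for a fixed number of non-Poisson users. It would also be useful to know how much of the gain remains when preemption is costly or decoding delay is limited, since the best servers hold a few jobs for a very long time.

\appendices
\section{Proof of Lem.~\ref{lem:delete}} \label{app:delete}
Since $\rho<1$, almost surely $t-\sum_{t_i\le t}S_i\to\infty$, and the system was empty at some time $-t_*\le0$. The jobs that SRPT completes by time $0$ form a feasible set, because those of age at most $t$ were served within $[-t,0]$. Conversely, let $I$ be feasible, and give its jobs preemptive priority from time $-t_*$ on. Their remaining work at time $0$ is
\begin{align*}
\sup_{0\le t\le t_*}\Big(\sum_{i\in I:\,t_i\le t}S_i-t\Big)=0.
\end{align*}
By Schrage's theorem, $Q$ is at most the number of jobs outside $I$. This proves the first claim.

For all $t$ beyond some finite $T$, the feasibility constraint holds for every set of jobs. Jobs older than $T$ are therefore always kept and affect no other decision, so we may assume that there are finitely many jobs. Renumber them in scanning order, and let $G$ be the set kept by the greedy rule. Among feasible sets of maximum cardinality, choose $O$ agreeing with $G$ on the longest initial segment.

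Suppose they first disagree at job $i$. The greedy rule forces $i\in G\setminus O$. The set $O$ contains a job with index above $i$, since otherwise it would be a proper subset of $G$. Let $j$ be the youngest such job, and put $O'=(O\setminus\{j\})\cup\{i\}$. For $t<t_j$, the jobs of $O'$ of age at most $t$ all belong to $G$. For $t\ge t_j$, their total size is at most the corresponding total for $O$, as $S_i\le S_j$. So $O'$ is feasible and agrees with $G$ for longer, a contradiction. Hence $O=G$.

\section{Proof of Prop.~\ref{prop:cp}} \label{app:cp}
Let $\nu(dv):=dv/s(v)$ on $(0,\rho)$. Its image under $s$ is $\lambda P^S$. We may therefore represent the earlier jobs by a Poisson process on $(0,\infty)\times(0,\rho)$ with intensity $dt\,\nu(dv)$. A point $(t,v)$ is a job of age $t$, \emph{label} $v$, and size $s(v)$. Run the greedy rule in increasing order of labels, and define
\begin{align*}
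Z_u(t)&:=t-\sum_{t_i\le t,\ v_i<u}s(v_i),\\
E_u&:=\{Z_u(t)\ge0\text{ for all }t\}.
\end{align*}
Then $E_u$ is the event that no label below $u$ is deleted. In particular $\Prob[E_\rho]=\Prob[Q=0]=1-\rho$. Fix $z\in(0,1)$ and put $h(u):=\E[z^Q;E_u]$, so that $h(0)=\E[z^Q]$.

\emph{Decomposition at a last passage time.}
Fix $u\in(0,\rho)$. The process $Z_u$ has no upward jumps and tends to infinity. Let $\theta_u$ be the inverse of its Laplace exponent
\begin{align*}
\psi_u(\phi)=\phi-\int_0^u\big(1-e^{-\phi s(v)}\big)\nu(dv).
\end{align*}
Let $\zeta_1<\zeta_2<\cdots$ be its successive visits to the level $s(u)$, and let $\tau_u$ be the last one. Almost surely no visit is a jump time. Thus $Z_u<s(u)$ just before $\tau_u$, and $Z_u>s(u)$ after it.

On $E_u$, every job with label at least $u$ and age below $\tau_u$ is deleted. The number of deletions among older jobs is a function of the configuration beyond $\tau_u$, shifted by $\tau_u$, since the slack at $\tau_u$ is always $s(u)$. Let
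\begin{align*}
B_k:=\{\zeta_k<\infty,\ Z_u\ge0\text{ on }[0,\zeta_k]\}.
\end{align*}
Up to a null set, $E_u\cap\{\tau_u=\zeta_k\}$ is the event that $B_k$ holds and the configuration shifted by $\zeta_k$ lies in $E_u$. Labels above $u$ occur at rate $\nu((u,\rho))$, independently of $Z_u$. With $\xi_u:=(1-z)\nu((u,\rho))$, the strong Markov property at $\zeta_k$ gives
\begin{align}
\E[\tau_u^mz^Q;E_u]=\kappa\sum_{k\ge1}\E\big[\zeta_k^me^{-\xi_u\zeta_k};B_k\big] \label{eq:split}
\end{align}
for $m=0,1$, where $\kappa$ does not depend on $m$.

Next we use the standard time reversal at a last passage time \cite[Ch.~VII]{Bertoin1996}, which is elementary here. A visit to $s(u)$ after jumps with labels $v_1,\ldots,v_n$ occurs at time $T=s(u)+\sum_is(v_i)$. The jump times in $(0,T)$ and their labels have weight $e^{-\nu((0,u))T}\prod_idt_i\,\nu(dv_i)$. The reflection $t_i\mapsto T-t_i$ preserves this weight and replaces the path by $s(u)-Z_u((T-t)-)$. It exchanges paths that stay nonnegative with paths that stay at or below $s(u)$. Up to a null set, the latter are the paths whose first visit is at $T$. Hence, for every $f\ge0$,
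\begin{align*}
\sum_{k\ge1}\E[f(\zeta_k);B_k]=\E[f(\zeta_1)].
\end{align*}
Since $\E[e^{-\xi\zeta_1}]=e^{-s(u)\theta_u(\xi)}$, comparing the two cases of \eqref{eq:split} yields
\begin{align}
\E[\tau_uz^Q;E_u]=s(u)\,\theta_u'(\xi_u)\,h(u). \label{eq:tau}
\end{align}

\emph{The first deletion.}
A job $(t,v)$ added to the configuration is the first to be deleted exactly when $E_v$ holds and $t<\tau_v$. In that case it changes no other decision and raises $Q$ by one. On $E_u\setminus E_\rho$ there is exactly one first deletion, and its label is at least $u$. The Mecke formula for Poisson processes and \eqref{eq:tau} give
\begin{align*}
h(u)&=1-\rho+z\int_u^\rho\E[\tau_vz^Q;E_v]\,\nu(dv)\\
&=1-\rho+z\int_u^\rho\theta_v'(\xi_v)h(v)\,dv.
\end{align*}
As $\theta_v'\le1/(1-\rho)$, this equation has a unique bounded solution, and
\begin{align*}
\E[z^Q]=(1-\rho)\exp\Big(z\int_0^\rho\theta_u'(\xi_u)\,du\Big).
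\end{align*}

Finally, $s(u)\psi_u(\phi/s(u))$ is the function \eqref{eq:psi} for $\alpha=\alpha_u$, and $s(u)\xi_u=a_u(1-z)$. By \eqref{eq:J}, $\theta_u'(\xi_u)=\E[z^{J_u}]/(1-u)$. Therefore
\begin{align*}
\E[z^Q]=\exp\Big(\int_0^\rho\big(\E[z^{1+J_u}]-1\big)\frac{du}{1-u}\Big),
\end{align*}
which is the generating function of $\sum_{u\in\Pi}(1+J_u)$.

\section{Proof of Lem.~\ref{lem:key}} \label{app:key}
We first prove an inequality for renewal measures with bounded steps. For integers $j\ge0$ and $x\ge0$, let
\begin{align*}
p_j(x):=e^{-x}\frac{x^j}{j!},\qquad f_j(x):=(j+2-x)\,p_j(x).
\end{align*}

\begin{lem} \label{lem:renewal}
Let $0<u<1$, $0\le y\le1$, and let $\alpha$ be a distribution on $(0,1]$. Put $H_y:=\delta_y*\sum_{k\ge0}u^k\alpha^{*k}$. Then $\int f_j\,dH_y\ge0$ for every $j\ge0$.
\end{lem}
\begin{IEEEproof}
For $j=0$, put $A=\int e^{-r}\alpha(dr)$ and $B=\int re^{-r}\alpha(dr)$. Then
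\begin{align*}
\int f_0\,dH_y=\frac{e^{-y}}{1-uA}\Big(2-y-\frac{uB}{1-uA}\Big).
\end{align*}
This is nonnegative because $y\le1$ and $A+B\le1$.

Let $j\ge1$. Choose $\gamma>0$ so that $ue^{\gamma r}\alpha(dr)$ is a probability distribution, and let $m$ be its mean. Let $U$ be the renewal measure of a random walk that starts at $y$ and has this step distribution, with the starting point counted. Then $H_y(dx)=e^{-\gamma(x-y)}U(dx)$. Since $f_j\ge0$ to the left of $j+2$ and $f_j\le0$ to the right,
\begin{align*}
\int f_j\,dH_y\ge e^{-\gamma(j+2-y)}\int f_j\,dU.
\end{align*}

For every $x\ge0$, the first position of the walk above $x$ lies in $(x,x+1]$. Wald's identity gives
\begin{align*}
m\,U([0,x])=x-y+R(x),\qquad0\le R(x)\le1.
\end{align*}
We have $f_j(0)=0$ and $\int_0^\infty f_j\,dx=(j+2)-(j+1)=1$. Integration by parts yields
\begin{align*}
m\int f_j\,dU=1-\int_0^\infty f_j'R\,dx\ge1-\int_0^\infty(f_j')^+dx.
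\end{align*}
It remains to show that the last integral is less than one.

For $j=1$, $f_1'(x)=(x^2-5x+3)e^{-x}$ vanishes at $x_\pm=(5\pm\sqrt{13})/2$, where $f_1(x_\pm)=(3-2x_\pm)e^{-x_\pm}$. The integral is $f_1(x_-)-f_1(x_+)<0.81+0.08$.

For $j\ge2$, direct differentiation gives
\begin{align*}
f_j'(x)=\frac{p_{j-1}(x)}{j}\big((x-j)^2-3(x-j)-j\big).
\end{align*}
Here $p_{j-1}$ is the gamma density with mean $j$. Its second, third, and fourth central moments are $j$, $2j$, and $3j^2+6j$. Under this density the polynomial factor has mean zero and second moment $2j^2+3j$. By the Cauchy--Schwarz inequality,
\begin{align*}
\int_0^\infty(f_j')^+dx=\frac12\int_0^\infty|f_j'|\,dx\le\frac12\sqrt{2+3/j}<1.
\end{align*}
\end{IEEEproof}

We now prove Lem.~\ref{lem:key}. Call a function on $[0,1)$ \emph{positive-type} if it is the sum of a power series with nonnegative coefficients. This property is preserved by products, by convergent mixtures with nonnegative weights, and by substitution of a positive-type function with values in $[0,1)$.

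\emph{A change of variable.}
Fix $u$, $\alpha$, and $0<a\le1-u$. For $z\in[0,1)$ put
\begin{align*}
\phi=\theta\big(a(1-z)\big),\qquad w=1-\phi.
\end{align*}
Since $\psi(1)\ge1-u\ge a$, we have $\theta(a)\le1$, so $0\le w(z)<1$. Since $\theta'$ is completely monotone, all derivatives of $w$ are nonnegative. Hence $w$ is positive-type in $z$, and $w'(0)>0$.

For $x\ge0$, $e^{-\phi x}=\sum_jp_j(x)w^j$ is positive-type in $w$. So are
\begin{align}
\frac1{\psi'(\phi)}&=\sum_{k\ge0}\Big(u\int e^{-\phi r}\alpha(dr)\Big)^k, \label{eq:pos1}\\
\frac{\phi}{\psi(\phi)}&=\sum_{k\ge0}\Big(u\int\frac1r\int_0^re^{-\phi x}dx\,\alpha(dr)\Big)^k. \label{eq:pos2}
\end{align}
All coefficients of \eqref{eq:pos1} in $w$ are strictly positive. As $\E[z^J]=(1-u)/\psi'(\phi)$ and $w'(0)>0$, the variable $J$ is unbounded.

\emph{Dependence on $a$.}
By \eqref{eq:J}, $J(u,\alpha,a)$ is obtained from $J(u,\alpha,a')$ by retaining each unit independently with probability $a/a'$. This gives monotonicity in $a$. It is strict at every level when $a<a'$, because $J(u,\alpha,a')$ is unbounded and all units may be removed.

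\emph{Dependence on $\alpha$.}
Keep $a\le1-u$ fixed. Let $\psi$, $\theta$, $J$, and $H_y$ now refer to $(1-t)\alpha+t\alpha'$, where $0\le t\le1$. We can rewrite \eqref{eq:psi} using
\begin{align*}
\frac{1-e^{-\phi r}}{r}=\phi-\phi^2\int_0^1\Big(1-\frac yr\Big)^+e^{-\phi y}dy.
\end{align*}
At fixed $\phi$ this gives
\begin{align*}
\partial_t\psi(\phi)&=\phi^2\int_0^1\chi(y)e^{-\phi y}dy,\\
\chi(y)&:=u\int\Big(1-\frac yr\Big)^+(\alpha'-\alpha)(dr).
\end{align*}
The last integrand is nondecreasing in $r$, so $\chi\ge0$.

Consider the generating function of the tails,
\begin{align*}
T_t(z):=\sum_{n\ge0}\Prob[J>n]z^n=\frac{1-(1-u)\theta'(a(1-z))}{1-z}.
\end{align*}
Implicit differentiation gives $\partial_t\theta=-(\partial_t\psi/\psi')\circ\theta$. Differentiate once more in the argument of $\theta$, and use $1-z=\psi(\phi)/a$. This yields
\begin{align*}
\partial_tT_t(z)=\frac{(1-u)a}{\psi(\phi)\psi'(\phi)}\,
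\frac{\partial}{\partial\phi}\left(\frac{\partial_t\psi(\phi)}{\psi'(\phi)}\right).
\end{align*}
By \eqref{eq:pos1}, $e^{-\phi y}/\psi'(\phi)=\int e^{-\phi x}H_y(dx)$. Also, with $\phi=1-w$,
\begin{align*}
\frac{\partial}{\partial\phi}\big(\phi^2e^{-\phi x}\big)=\phi(2-\phi x)e^{-\phi x}=\phi\sum_{j\ge0}f_j(x)w^j.
\end{align*}
The measure $H_y$ has finite mass and first moment, and $\sum_j|f_j(x)|\le2+2x$. We may therefore exchange sums and integrals to obtain
\begin{align*}
\partial_tT_t(z)={}&(1-u)a\cdot\frac{\phi}{\psi(\phi)}\cdot\frac1{\psi'(\phi)}\\
&\times\sum_{j\ge0}w^j\int_0^1\chi(y)\Big(\int f_j\,dH_y\Big)dy.
\end{align*}
Every factor is positive-type in $w$, by \eqref{eq:pos1}, \eqref{eq:pos2}, and Lem.~\ref{lem:renewal}. Hence $\partial_tT_t$ is positive-type in $z$ for each $t$. Integrating over $t$ shows that $T_1-T_0$ has nonnegative coefficients, that is, $J(u,\alpha,a)\lest J(u,\alpha',a)$. Together with the dependence on $a$, this proves Lem.~\ref{lem:key}.

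\begin{thebibliography}{99}

\bibitem{ChatterjeeSV2017}
A.~Chatterjee, D.~Seo, and L.~R. Varshney, ``Capacity of systems with queue-length dependent service quality,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, pp. 3950--3963, 2017.

\bibitem{SeoCV2019}
D.~Seo, A.~Chatterjee, and L.~R. Varshney, ``On multiple-access in queue-length sensitive systems,'' arXiv:1905.13099, 2019.

\bibitem{Schrage1968}
L.~Schrage, ``A proof of the optimality of the shortest remaining processing time discipline,'' \emph{Oper. Res.}, vol.~16, no.~3, pp. 687--690, 1968.

\bibitem{Smith1978}
D.~R. Smith, ``A new proof of the optimality of the shortest remaining processing time discipline,'' \emph{Oper. Res.}, vol.~26, no.~1, pp. 197--199, 1978.

\bibitem{SchrageM1966}
L.~E. Schrage and L.~W. Miller, ``The queue M/G/1 with the shortest remaining processing time discipline,'' \emph{Oper. Res.}, vol.~14, no.~4, pp. 670--684, 1966.

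\bibitem{Schassberger1990}
R.~Schassberger, ``The steady-state appearance of the M/G/1 queue under the discipline of shortest remaining processing time,'' \emph{Adv. Appl. Probab.}, vol.~22, no.~2, pp. 456--479, 1990.

\bibitem{Nuyens2004}
M.~Nuyens, ``The foreground-background queue: A survey,'' arXiv:math/0412182, 2004.

\bibitem{WiermanHO2005}
A.~Wierman, M.~Harchol-Balter, and T.~Osogami, ``Nearly insensitive bounds on SMART scheduling,'' in \emph{Proc. ACM SIGMETRICS}, 2005.

\bibitem{GromollKP2011}
H.~C. Gromoll, {\L}.~Kruk, and A.~L. Puha, ``Diffusion limits for shortest remaining processing time queues,'' \emph{Stoch. Syst.}, vol.~1, no.~1, pp. 1--16, 2011.

\bibitem{BanerjeeBP2020}
S.~Banerjee, A.~Budhiraja, and A.~L. Puha, ``Heavy traffic scaling limits for shortest remaining processing time queues with heavy tailed processing time distributions,'' arXiv:2003.03655, 2020.

\bibitem{VerduH1994}
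S.~Verd\'u and T.~S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, pp. 1147--1157, 1994.

\bibitem{Moore1968}
J.~M. Moore, ``An $n$ job, one machine sequencing algorithm for minimizing the number of late jobs,'' \emph{Manage. Sci.}, vol.~15, no.~1, pp. 102--109, 1968.

\bibitem{Lawler1976}
E.~L. Lawler, ``Sequencing to minimize the weighted number of tardy jobs,'' \emph{RAIRO Rech. Op\'er.}, vol.~10, pp. 27--33, 1976.

\bibitem{ShakedS2007}
M.~Shaked and J.~G. Shanthikumar, \emph{Stochastic Orders}. New York: Springer, 2007.

\bibitem{Bertoin1996}
J.~Bertoin, \emph{L\'evy Processes}. Cambridge, U.K.: Cambridge University Press, 1996.

\bibitem{Grigelionis1963}
B.~Grigelionis, ``On the convergence of sums of random step processes to a Poisson process,'' \emph{Theory Probab. Appl.}, vol.~8, no.~2, pp. 177--182, 1963.

\bibitem{Renyi1956}
A.~R\'enyi, ``A characterization of Poisson processes'' (in Hungarian), \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, vol.~1, pp. 519--527, 1956.

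\end{thebibliography}
\end{document}
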